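# Delay-Robust Finite-Time Stabilization of a Chain of Hyperbolic PDEs: Sharp Time Bounds from the Arithmetic of the Transport Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chain of $2\times2$ hyperbolic systems actuated between its first two subsystems. We ask how fast it can be brought to rest by a linear time-invariant feedback that has no algebraic loop and tolerates small input delays. The boundary couplings are assumed positive, at relative distance $\gamma$ from their stability limit, and a spectral controllability condition is assumed. As $\gamma\to0$, the optimal time depends on the number $r$ of rationally independent transport times. It has order $\gamma^{-1/2}$ for $r=1$, order $\gamma^{-1/4}$ for $r=2$, and stays bounded for $r\ge4$. The case $r=3$ is critical. The order is $\sqrt{\log(1/\gamma)}$ for Diophantine transport times and is always at most $\log(1/\gamma)/\log\log(1/\gamma)$. No bound of smaller order than the latter holds for all independent triples.

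**Keywords.** Networked systems, hyperbolic PDEs, delay-robustness, finite-time stabilization, lower bounds

## 1 Introduction

A boundary feedback can bring a hyperbolic system to rest in finite time by cancelling its reflections [5]. Such cancellations are fragile, since an arbitrarily small input delay may destabilize the loop [6]. In a network, waves return to the actuator along many paths. It is natural to ask how this affects the conflict between speed and robustness.

Braun, Auriol and Brivadis [1] exponentially stabilized a chain of three $2\times2$ systems actuated at the first junction, following the two-subsystem result of [4]. Their method has since been extended to general integral difference equations and networks [2, 3]. These results give exponential decay, and [1, Remark 3.1] leaves delay-robustness to a low-pass filter [8, 9]. For a single subsystem, the finite-time backstepping law has no delay margin once the round-trip gain exceeds $1/2$ [7]. That proof concerns one static law and does not cover feedback with memory. The theory of minimal control times, surveyed in [10], imposes no robustness requirement.

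This paper determines how far the conclusion of [1] can be improved while keeping delay-robustness. We allow $N\ge2$ subsystems with positive boundary couplings, and we keep the spectral condition of [1]. We optimize over linear time-invariant state feedback laws with memory and without algebraic loop.

Without robustness, the chain can recover from a disturbance within the sum of its transport times. With robustness, the optimal time $T_{\rm rob}$ behaves as follows when the stability margin $\gamma$ of the boundary couplings tends to zero. Here $r$ is the rank over $\mathbb Q$ of the transport times.

| Transport times | Order of $T_{\rm rob}$ |
|---|---|
| $r=1$ | $\gamma^{-1/2}$ |
| $r=2$ | $\gamma^{-1/4}$ |
| $r=3$, Diophantine | $\sqrt{\log(1/\gamma)}$ |
| $r=3$, arbitrary | between $\sqrt{\log(1/\gamma)}$ and $\log(1/\gamma)/\log\log(1/\gamma)$ |
| $r\ge4$ | $1$ |

The constants do not depend on the in-domain couplings. The chain of three subsystems is thus the critical one. Almost every triple of transport times obeys the square-root law, whereas any bound of smaller order than $\log/\log\log$ fails on a residual set of triples.

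The proof reduces the question to an extremal problem on an $r$-dimensional torus. The reduction uses familiar ideas: flat outputs and Bézout identities [11], a Fredholm equation like that of [1], and the high-frequency analysis of [6]. The main work is to solve the extremal problem. Lifting delays to a torus is classical [12], and our last construction borrows the device of Helson and Szegő of correcting an argument by a function with bounded conjugate [13]. One-variable extremal polynomials have been used for a different delayed feedback problem in [14]. We know of no earlier estimate of a control time in terms of the rational rank.

Section 2 states the problem and Section 3 gives the reduction. Section 4 proves the lower bounds. Section 5 constructs the controllers and ends with the main result, Theorem 5.5.

## 2 Problem formulation

### 2.1 System under consideration

For $1\le i\le N$, $t\ge0$ and $x\in[0,1]$, consider

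$$
\begin{aligned}
&\partial_tu_i+\lambda_i\partial_xu_i=\sigma_i^+(x)v_i,\qquad \partial_tv_i-\mu_i\partial_xv_i=\sigma_i^-(x)u_i,\\
&u_i(t,0)=q_{ii}v_i(t,0)+q_{i,i-1}u_{i-1}(t,1),\\
&v_i(t,1)=\mathbf 1_{i=1}w(t)+\rho_{ii}u_i(t,1)+\rho_{i,i+1}v_{i+1}(t,0).
\end{aligned}\tag{1}
$$

Here $q_{10}=\rho_{N,N+1}=0$, the velocities are positive constants, and the $\sigma_i^\pm$ are continuous. The system is well posed for the state $X=(u_i,v_i)_i$ in $L^2$ [15, Appendix A]. Set
$$\tau_i=1/\lambda_i+1/\mu_i,\qquad \tau=\tau_1+\dots+\tau_N.$$

The plant receives $w(t)=U(t-\delta)+d(t)$, where $\delta\ge0$ is an input delay and $d$ is a disturbance. A *feedback* is a law

$$
U(t)=\int U(t-\nu)\,g(d\nu)+\iint X(t-\nu,x)\cdot f(d\nu,dx).\tag{2}
$$

The real measures $g$ and $f$ live on $[0,\infty)$ and $[0,\infty)\times[0,1]$, and become finite after multiplication by some $e^{-c\nu}$. We exclude algebraic loops: $g(\{0\})=0$, and the $v_1$-component of $f$ has no mass at $(\nu,x)=(0,1)$. This class contains the law of [1] and its filtered versions.

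**Definition 2.1.** Start the loop from rest.

- A feedback is *delay-robust* if $d\mapsto(U,w)$ is bounded in $L^2(0,\infty)$ for every sufficiently small $\delta\ge0$.
- It *recovers in time $T$* if, for $\delta=0$ and every $t_0>0$, each smooth $d$ supported in $(0,t_0]$ gives $X(t)=0$ for $t\ge t_0+T$.

We write $T_{\min}$ for the infimum of the recovery times of all feedback laws, and $T_{\rm rob}$ for the infimum over delay-robust ones.

These requirements are weak, which strengthens the lower bounds. The controllers we construct also handle arbitrary initial data.

### 2.2 Structural assumptions

**Assumption 2.2.** The coefficients $q_{11}$, $\rho_{ii}$ $(i\le N)$ and $q_{i+1,i},\rho_{i,i+1}$ $(i<N)$ are positive. The coefficients $q_{22},\dots,q_{NN}$ are nonnegative.

Starting from $R_N=\rho_{NN}$, define the loop gains and reflection coefficients

$$
z_i(s)=q_{ii}e^{-\tau_is}R_i(s),\qquad 
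R_{i-1}(s)=\rho_{i-1,i-1}+\frac{\rho_{i-1,i}\,q_{i,i-1}\,e^{-\tau_is}R_i(s)}{1-z_i(s)}.
$$

**Assumption 2.3.** We have $z_i(0)<1$ for $i=N,\dots,1$.

By downward induction, $R_i$ and $1/(1-z_i)$ are series $\sum_t c_te^{-ts}$ with $c_t\ge0$ that converge at some $s<0$. Their exponents are nonnegative integer combinations of the $\tau_j$. The chain with $\sigma_i^\pm=0$ is therefore exponentially stable, as required in [1, Assumption 2.2].

The margin is
$$\gamma=1-z_1(0)=1-q_{11}R_1(0).$$
We let $\gamma\to0$ by increasing $q_{11}$, keeping the other boundary coefficients and the $\tau_i$ fixed.

Let $\Gamma=\mathbb Z\tau_1+\dots+\mathbb Z\tau_N$. Let $r$ be its rank and $\beta\in\mathbb R^r$ a basis. The transport times are *Diophantine* if $|m\cdot\beta|\ge c|m|^{-C}$ for some $c,C>0$ and all $m\in\mathbb Z^r\setminus\{0\}$. For $N=3$, almost every triple is Diophantine of rank three.

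## 3 Time-Delay Representation

We identify a measure on $[0,\infty)$ with its Laplace transform, so that products stand for convolutions. Among exponentially bounded measures, those with a nonzero atom at $0$ are invertible. Taking the atomic part, written $F\mapsto F^a$, is multiplicative. A *kernel* is a finite sum of atoms plus a compactly supported $L^2$ density.

### 3.1 Parametrization of the trajectories

Replace $\partial_t$ by $s$ in (1). Let $\varphi^L$ solve the equations of subsystem 1 with $\varphi^L(s,0)=e^{-s/\mu_1}(q_{11},1)$, and write $\varphi^L(s,1)=(B,\tilde B)$.

Let $\varphi^R$ solve the equations of subsystems $2,\dots,N$ and all their boundary conditions except the one for $u_2(0)$. Normalize it by
$$u_N(1)=e^{-s\sum_{i\ge2}1/\lambda_i}\prod_{i\ge3}q_{i,i-1}.$$
For this solution, put $F_0=u_2(0)-q_{22}v_2(0)$ and $\tilde F_0=v_2(0)$.

By Appendix A, the entries of $\varphi^L$ and $\varphi^R$ are kernels supported in $[0,\tau_1]$ and $[0,\tau-\tau_1]$ respectively. Their atomic parts are their values for $\sigma_i^\pm=0$. In particular, $B^a=q_{11}e^{-\tau_1s}$.

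**Assumption 3.1.** The functions $F_0$ and $B$ have no common zero in $\mathbb C$.

For $N=3$ this is [1, Assumption 4.1], whose input function is $F_1=q_{21}q_{32}e^{-s/\lambda_2}B$. It holds, for instance, whenever $\sigma_1^+=0$.

Let $\Phi=F_0\varphi^L$ on subsystem 1 and $\Phi=q_{21}B\varphi^R$ on the others. Then $\Phi$ solves the whole chain with input
$$F=F_0(\tilde B-\rho_{11}B)-\rho_{12}q_{21}B\tilde F_0 .$$
Trajectories starting from rest are therefore given by

$$X=\Phi\xi,\qquad w=F\xi .\tag{3}$$

The only entry of $\Phi$ with an atom at $0$ is $v_1$ at $x=1$. When $\sigma_i^\pm=0$, the solution $\varphi^R$ satisfies $v_i(1)=R_iu_i(1)$ and $u_i(0)-q_{ii}v_i(0)=(1-z_i)u_i(0)$. Hence

$$
\Delta:=F^a=\prod_{i=1}^N(1-z_i).\tag{4}
$$

This is a finite exponential sum with constant term $1$ and exponents in $\Gamma\cap[0,\tau]$.

Let $Y$ be the entry $u_N(1)$ of $\Phi$, and set $\ell=\tau_1+\sum_{i\ge2}1/\lambda_i$. Then $Y$ is a delayed nonzero multiple of $B$. It is supported in $[0,\ell]$, and $Y^a=be^{-\ell s}$ with $b\ne0$.

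**Lemma 3.2.** There are kernels $P_1,P_2$ supported in $[0,\tau]$ such that $P_1F+P_2Y=1$.

*Proof.* If $B(s)=0$, then $\tilde B(s)\neq0$ and $F(s)=F_0(s)\tilde B(s)\ne0$. Thus $F$ and $Y$ have no common zero. Consider
$$L^2(0,\ell)\times L^2(0,\tau)\to L^2(0,\ell+\tau),\qquad (p_1,p_2)\mapsto Fp_1+Yp_2 .$$
The atoms give an invertible triangular operator, and the densities give a compact one.

Suppose $Fp_1+Yp_2=0$. Then $p_1/Y=-p_2/F$ is entire. Choose $R$ so that $|F|\ge1/2$ on $\Re s\ge R$. In that half-plane, $p_2/F\to0$ as $|s|\to\infty$. In $\Re s\le R$, we have $e^{\ell s}Y\to b$ and $e^{\ell s}p_1\to0$. Liouville's theorem gives $p_1=p_2=0$, so the operator is invertible.

Let $P_1^a$ be the restriction of $1/\Delta$ to $[0,\ell)$, and let $P_2^a=b^{-1}e^{\ell s}(1-\Delta P_1^a)$. Then $1-FP_1^a-YP_2^a$ belongs to $L^2(0,\ell+\tau)$. Its preimage supplies the densities of $P_1$ and $P_2$. ∎

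### 3.2 Reduction to an extremal problem

An *admissible multiplier of length $L$* is a finite real sum
$$A(s)=1+\sum_ja_je^{-t_js},\quad 0<t_j\le L,\qquad\text{with}\quad \inf_{\omega\in\mathbb R}\Re(\Delta A)(i\omega)>\tfrac12 .$$
Let $L(\Delta)$ be the infimum of these lengths. It does not depend on the $\sigma_i^\pm$.

**Proposition 3.3.** Under Assumptions 2.2, 2.3 and 3.1,
$$\tau_1\le T_{\min}\le\tau,\qquad T_{\rm rob}=T_{\min}+L(\Delta).$$
An admissible multiplier of length $L$ yields a feedback of finite memory with the following properties, for arbitrary $L^2$ initial state and memory. For $\delta=0$, the state vanishes after time $\tau+\max(L,3\tau)$. For all small $\delta$, the loop is exponentially stable.

*Proof.* Let $[0,T_*]$ be the smallest interval of this form that supports all entries of $\Phi(\cdot,x)$, for all $x$. Then $\tau_1\le T_*\le\tau$.

*Lower bound.* For a feedback (2), the measure $J(s)=\iint e^{-\nu s}\Phi(s,x)\cdot f(d\nu,dx)$ has no atom at $0$. Put $e=w-U$. Equations (2) and (3) give

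$$
\xi=Ae,\qquad A=\frac{1-g}{(1-g)F-J},\qquad A(\{0\})=1 .\tag{5}
$$

With $S=FA$, we obtain

$$
w=Se,\quad U=(S-1)e,\quad \chi_\delta e=d,\qquad \chi_\delta=S-e^{-\delta s}(S-1).\tag{6}
$$

Suppose the feedback recovers in time $T$. Letting $d$ approach a Dirac mass shows that $\Phi(\cdot,x)A$ is supported in $[0,T]$ for every $x$. Then $A=P_1FA+P_2YA$ has compact support, with right endpoint $L$, say. By Titchmarsh's theorem, right endpoints add under convolution. Hence $T\ge T_*+L$.

Suppose the feedback is also delay-robust. Choose a small $\delta$ outside the rational span of the locations of the atoms of $S$. By (6), $|\chi_\delta|\ge c>0$ on $i\mathbb R$. The same bound holds for $\chi_\delta^a$. Indeed, $\chi_\delta^a(i\omega)$ is almost periodic, and $\chi_\delta-\chi_\delta^a$ has mean square zero by Wiener's lemma.

By Kronecker's theorem, the phase $e^{-i\delta\omega}$ can be prescribed approximately, independently of the phases in $S^a$. Therefore
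$$\bigl||S^a|-|S^a-1|\bigr|\ge c\quad\text{on }i\mathbb R .$$
The continuous function $|S^a|^2-|S^a-1|^2=2\Re S^a-1$ thus has modulus at least $c$. Its mean is $1$, so it is at least $c$. Since $S^a=\Delta A^a$, a finite partial sum of $A^a$ is admissible. This proves $L\ge L(\Delta)$.

*Upper bound.* The received input is a combination of traces:
$$w=v_1(\cdot,1)-\rho_{11}u_1(\cdot,1)-\rho_{12}v_2(\cdot,0).$$
Given a finite sum $A$ with constant term $1$ and length $L$, consider the feedback

$$
\xi=P_1w+P_2\,u_N(\cdot,1),\qquad U=(F-1)\xi+(A-1)(w-U).\tag{7}
$$

It has no algebraic loop. From rest, this $\xi$ is the signal in (3), and (7) gives $\xi=Ae$. The loop therefore recovers in time $T_*+L$. Taking $A=1$ shows that $T_{\min}=T_*$.

Now let $A$ be admissible. The bound on $\Re(\Delta A)$ extends to $\Re s\ge0$, where $S-\Delta A\to0$ at infinity. So for large $|s|$ in this half-plane,
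$$|\chi_\delta|\ge|S|-|S-1|\ge c,$$
uniformly in $\delta$. On bounded sets, $\chi_\delta\to1$ as $\delta\to0$. Moreover, $\chi_\delta'$ is bounded on $\Re s\ge-1$. Hence, for all small $\delta$, the function $1/\chi_\delta$ is bounded on a half-plane $\Re s\ge-\alpha$ with $\alpha>0$. By (6), the feedback is delay-robust. Arbitrary initial data are treated in Appendix A. ∎

In particular, $T_{\rm rob}$ is comparable to $\tau+L(\Delta)$.

## 4 Lower Bounds on the Recovery Time

From now on $\gamma$ is small. The constants $c,C>0$, and those implicit in $\asymp$, depend only on the $\tau_i$ and on the boundary coefficients other than $q_{11}$.

### 4.1 Lifting to a torus

We may assume that admissible multipliers have exponents in $\Gamma$. Indeed, deleting the frequencies outside a subgroup preserves the nonnegativity of a trigonometric polynomial, and this deletion commutes with multiplication by $\Delta$.

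Let $\mathbb T=\mathbb R^r/2\pi\mathbb Z^r$, with its Haar probability. For $t=m_t\cdot\beta\in\Gamma$, set $e_t(\zeta)=e^{-im_t\cdot\zeta}$. To a series $f(s)=\sum\hat f(t)e^{-ts}$ we associate
$$f(\zeta)=\sum\hat f(t)e_t(\zeta),\qquad f(\zeta;s)=\sum \hat f(t)e_t(\zeta)e^{-ts}.$$
Then $f(\zeta;i\omega)=f(\zeta+\omega\beta)$. The flow $\zeta\mapsto\zeta+\omega\beta$ has dense orbits, and $\partial$ denotes differentiation along it.

The *spectrum* of a function on $\mathbb T$ is $\{t:\hat f(t)\neq0\}$. We call $f$ *causal* if its spectrum lies in $[0,\infty)$. Continuous causal functions form a closed algebra on which the mean is multiplicative.

Define the averaging operator
$$Mf(\zeta)=\int_{\mathbb R} f(\zeta+\omega\beta)K(\omega)\,d\omega,\qquad K(\omega)=\frac{2(\omega-\sin\omega)}{\pi\omega^3}\asymp\frac1{1+\omega^2}.$$
It satisfies $Me_t=(1-|t|)_+^2e_t$, so it preserves means. For $f\ge0$ and $|\omega|\le1$,

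$$
Mf(\zeta+\omega\beta)\asymp Mf(\zeta),\qquad MMf\asymp Mf,\qquad|\partial Mf|\le CMf.\tag{8}
$$

Let $\phi$ be continuous and integrable on $\mathbb R$, with $\phi''$ a finite measure. Two integrations by parts show that the operator $\mathcal T_\phi:e_t\mapsto\phi(t)e_t$ satisfies

$$
|\mathcal T_\phi f|\le C\bigl(\|\phi\|_1+\|\phi''\|\bigr)M|f|.\tag{9}
$$

If $f$ is causal and $\phi(0)=0$, then $\mathcal T_\phi f=\mathcal T_{2\phi\mathbf 1_{t>0}}\Re f$. We will often apply (9) in this form.

**The shape of $\Delta$.** By (4), $\Delta=D\,(1-(1-\gamma)\Theta)$, where
$$D=\prod_{i\ge2}(1-z_i),\qquad\Theta=e^{-\tau_1s}R_1(s)/R_1(0)=\sum\pi_te^{-ts}.$$
Neither $D$ nor $\Theta$ depends on $\gamma$, and $|D|\asymp1$ on $\mathbb T$. The probability $(\pi_t)$ has an exponential moment. It charges the points $\tau_1+\dots+\tau_i$, which generate $\Gamma$. Hence $\Re\Theta<1$ on $\mathbb T\setminus\{0\}$.

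Put $\theta=\sum\pi_tt>0$. The hyperplane $\mathfrak h=\{y:\sum\pi_t\,m_t\cdot y=0\}$ is transverse to $\beta$. For a small fixed $\eta$ and $\gamma\le\eta^2$, define
$$\Sigma=\{y\in\mathfrak h:|y|<\eta\},\qquad V=\{y+\omega\beta:y\in\Sigma,\ |\omega|<\eta\},$$
$$\kappa=\kappa(y)=\gamma+\tfrac12\sum\pi_t(m_t\cdot y)^2\asymp\gamma+|y|^2 .$$
The pair $(y,\omega)$ gives coordinates on $V$, in which Haar measure is a multiple of $dy\,d\omega$. For $r=1$, $\Sigma$ is a point of unit mass. Taylor's formula gives, for $y\in\Sigma$ and small $s$,

$$
\Delta(y;s)=D(0)(\kappa+\theta s)+O\bigl((\kappa+|s|)(\sqrt\kappa+|s|)\bigr).\tag{10}
$$

By Rouché's theorem, $\Delta(y;\cdot)$ has a zero $s_y=-\kappa/\theta+O(\kappa^{3/2})$. Moreover,

$$
|\Delta|\asymp\kappa+|\omega|\ \text{ on }V,\qquad|\Delta|\asymp1\ \text{ off }V.\tag{11}
$$

It follows that

$$
E:=\int_{\mathbb T}|\Delta|^{-2}\asymp\int_\Sigma\frac{dy}{\gamma+|y|^2}\asymp
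\begin{cases}\gamma^{-1}&r=1,\\ \gamma^{-1/2}&r=2,\\ \log(1/\gamma)&r=3,\\ 1&r\ge4.\end{cases}\tag{12}
$$

By Parseval's identity, $E$ is the energy of the train of echoes $1/\Delta$. The integral over $\Sigma$ is the one behind Pólya's recurrence theorem in dimension $r-1$. This explains why $r=3$ is critical.

### 4.2 A bound for all transport times

In the rest of this section, $A$ is admissible of length $L$, and we write $S=\Delta A$ and $T=L+\tau$. Thus $S$ has spectrum in $[0,T]$, mean $1$, and real part at least $1/2$. Fix a smooth, even, compactly supported cutoff $\chi$ equal to $1$ on $[-1,1]$.

**Lemma 4.1.** For every $y\in\Sigma$, we have $M\Re S(y)\ge c/(T^2\kappa(y))$.

*Proof.* Write $s_y=-\varepsilon+i\omega_0$, so that $\varepsilon\asymp\kappa$. If $\varepsilon T>1$, the claim follows from $\Re S\ge1/2$ and $T\ge\tau$.

Otherwise, put $\zeta=y+\omega_0\beta$ and $\phi(t)=(1-e^{\varepsilon|t|})\chi(t/T)$. Then $\|\phi\|_1\le C\varepsilon T^2$ and $\|\phi''\|\le C\varepsilon$. Since $S(\zeta;-\varepsilon)=0$,
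$$\tfrac12\le\Re\bigl(S(\zeta)-S(\zeta;-\varepsilon)\bigr)=\mathcal T_\phi\Re S(\zeta)\le C\varepsilon T^2\,M\Re S(\zeta).$$
We conclude by (8). ∎

**Proposition 4.2.** We have $\tau+L(\Delta)\ge c\sqrt E$.

*Proof.* By (8) and Lemma 4.1,
$$1=\int_{\mathbb T}M\Re S\ge cT^{-2}\int_\Sigma\frac{dy}{\kappa(y)}.\qquad∎$$

The same lemma shows that beating the order $\gamma^{-1/2}$ requires a feedback that reacts very quickly. Say that a feedback has *latency $h$* if the measure $J$ in (5) has no atom in $[0,h)$. For example, consider a law made of integral terms and of pointwise terms taken at $u_1(\cdot,1)$ or in subsystems $2,\dots,N$, as in [1]. It has latency $h$ for every $h\le\tau_1$.

**Proposition 4.3.** Under the assumptions of Proposition 3.3, let $0<h\le\min_i\tau_i$. For every rank $r$, a delay-robust feedback of latency $h$ needs a recovery time of at least $c\sqrt{h/\gamma}$.

*Proof.* By (5), $A^a$ has no atom in $(0,h)$. The resulting $S$ has spectrum in $\{0\}\cup[h,T]$. Since $K(\omega)\le CK(h\omega)$,
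$$M\Re S(0)\le C\int\Re S(\omega\beta)K(h\omega)\,d\omega=C/h .$$
Apply Lemma 4.1 at $y=0$. ∎

### 4.3 Nearly commensurate triples

**Proposition 4.4.** Let $N=3$, and let $\beta^0$ have positive rational entries. There is $c>0$, depending on $\beta^0$, with the following property. For each small $\gamma$, all rationally independent triples $\beta=(\tau_1,\tau_2,\tau_3)$ in some neighborhood of $\beta^0$, which depends on $\gamma$, satisfy
$$L(\Delta)\ge c\,\frac{\log(1/\gamma)}{\log\log(1/\gamma)} .$$

*Proof.* The function $\Delta$ on $\mathbb T$ and the plane $\mathfrak h$ do not depend on $\beta$. The preceding estimates are uniform for $\beta$ near $\beta^0$. We may assume $T\le\log(1/\gamma)$.

Choose $\Omega_0>0$ with $\Omega_0\beta^0\in2\pi\mathbb Z^3$. There is $\Omega$ close to $\Omega_0$ such that $v=\Omega\beta-\Omega_0\beta^0$ lies in $\mathfrak h$. In time $\Omega$, the flow takes $y$ to $y+v$. Independence gives $v\neq0$, and we choose the neighborhood so that $|v|\le\sqrt\gamma$.

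*Step 1: a sector condition.* Put $G_\zeta(s)=S(\zeta;1+s)$. Poisson's formula gives $\Re G_\zeta(0)\asymp M\Re S(\zeta)$. Let $\varrho=c_1T^{-1/2}$, with $c_1$ so small that $|y|\le2\varrho$ implies $y\in\Sigma$ and $T|s_y|\le1$. For such $y$, apply (9) with $\phi(t)=2(e^{-t}-e^{-s_yt})\chi(t/T)\mathbf 1_{t>0}$. This gives
$$|G_y(0)|=|S(y;1)-S(y;s_y)|\le CT\,\Re G_y(0).$$

The Schwarz–Pick lemma gives $|G_y'|\le\Re G_y$ on $\Re s\ge0$. So $|G_y|$ and $\Re G_y$ change by bounded factors over vertical segments of length $\Omega$. Let $|y|\le\varrho$ and $R=\Omega\varrho/|v|$. Applying the last estimate at the points $y+jv$ with $|jv|\le\varrho$, we get
$$|\arg G_y(i\omega)|\le\pi/2-4\varepsilon\quad\text{for }|\omega|\le R,\qquad\varepsilon=c/T .$$

*Step 2: a reverse Hölder inequality.* In the right half-plane, $|\arg G_y|<\pi/2$. The segment $[-iR,iR]$ has harmonic measure at least $1/2$ throughout the right half-disc of radius $R$. Hence $|\arg G_y|\le\pi/2-2\varepsilon$ on this half-disc.

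For $p=1+\varepsilon/2$, the function $\Re G_y^p$ is therefore harmonic there and at least $c\varepsilon|G_y|^p$. Seen from $R/2$, the harmonic measure of the half-disc has density at least $c/R$ on $[-iR/2,iR/2]$. Thus

$$
|G_y(R/2)|^p\ge\frac{c\varepsilon}R\int_{-R/2}^{R/2}|G_y(i\omega)|^p\,d\omega .\tag{13}
$$

*Step 3: integration.* Let $\Sigma'\subset\mathfrak h$ be the centered rectangle with half-sides $\varrho/8$ along $v$ and $\sqrt\gamma$ across $v$. For $y\in\Sigma'$, at least $\sqrt\gamma/|v|$ integers $j$ satisfy $|y+jv|\le2\sqrt\gamma$ and $|j\Omega|\le R/4$. For each of them, Lemma 4.1 gives $|G_y(i\omega)|\ge c/(T^2\gamma)$ when $|\omega-j\Omega|\le\Omega/2$. By (13) and the sector condition,
$$\Re G_y(R/2)\ge cT^{-4}\gamma^{\frac1{2p}-1}\qquad(y\in\Sigma').$$

The positive function $\zeta\mapsto\Re G_\zeta(R/2)$ has mean $1$, and it changes by a bounded factor along the flow for $|\omega|<\eta$. Integrating over $\Sigma'\times(-\eta,\eta)$ yields
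$$1\ge cT^{-9/2}\gamma^{-(p-1)/(2p)}.$$
Since $p-1\asymp1/T$ and $T\le\log(1/\gamma)$, taking logarithms proves the claim. ∎

## 5 Design of a Delay-Robust Controller

We now build short admissible multipliers. The main term makes $\Delta A$ close to $1$, except where $\Delta$ is small. Local corrections repair the real part there, at the cost of negative tails along the flow. A third term absorbs these tails.

For an integer $n\ge1$, set
$$\nu=n|\Delta|,\quad\varpi=\min(1,\nu^2),\quad u=M(|\Delta|^{-2}),\quad\Lambda=n^{-2}+M\bigl((1+\nu^2)^{-2}\bigr).$$
Two visits of an orbit to $\Sigma$ are at least $2\eta$ apart in time. Integrating (11) along the flow gives

$$
n^{-2}\le\Lambda\le\frac Cn\ \text{ on }\mathbb T,\qquad 
\Lambda\ge\frac c{n(1+n\kappa)^4}\ \text{ and }\ u\ge\frac c\kappa\ \text{ on }\Sigma .\tag{14}
$$

### 5.1 The main term and the local corrections

**Lemma 5.1.** There is a trigonometric polynomial $A_0$, with mean $1$ and spectrum in $[0,Cn]$, such that $Q=\Delta A_0$ satisfies
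$$|Q|\le C\nu,\qquad|1-Q|\le C(1+\nu)^{-11}.$$

*Proof.* With $z=(1-\gamma)\Theta$, write
$$1-z\Bigl(\frac{1-z^n}{n(1-z)}\Bigr)^{11}=(1-z)\,p_n(z).$$
The polynomial $p_n$ has degree less than $11n$ and coefficients in $[0,1]$, and $p_n(0)=1$. Since $|z|\le1$ and $|1-z|\asymp|\Delta|$, the series $p_n(z)/D$ satisfies both estimates in place of $A_0$.

For a fixed small $\alpha>0$, its coefficients obey $\sum|c_t|e^{\alpha t}\le e^{Cn}$. Truncating at a sufficiently large multiple of $n$ changes it by at most $e^{-n}$. This preserves the estimates, because $\nu\le Cn$. ∎

On $V$, define the profile
$$\Pi(y,\omega)=\frac{n\kappa+n^2\omega^2}{(1+n^2\omega^2)^2}.$$

**Lemma 5.2.** For $y\in\Sigma$ there is a function $k_y(\omega)=\int\check k_y(t)e^{-i\omega t}dt$, with $\check k_y$ continuous on $\mathbb R$ and supported in $[0,n+\tau]$, such that for all $\omega\in\mathbb R$,
$$\Re\bigl(\Delta(y+\omega\beta)k_y(\omega)\bigr)\ge\mathbf 1_{|\omega|<\eta}\,\Pi(y,\omega)-\frac{C(1+n\kappa)^3}{n}\,\frac{\varpi(y+\omega\beta)}{1+\omega^2}.$$
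It depends continuously on $y$, and $|k_y(\omega)|\le C_n/(1+\omega^2)$.

*Proof.* Let $W(x)=\int_0^1t(1-t)^2e^{-ixt}dt$. Appendix B shows that

$$
|W|\le\frac C{1+x^2},\qquad-x\,\Im W\ge\frac{cx^2}{(1+x^2)^2},\qquad\Re W\ge\frac{c-Cx^2}{(1+x^2)^2}.\tag{15}
$$

Take $n'=\min(n,c_0/\kappa)$ with $c_0\le1$ small, put $x=n'\omega$, and define
$$k(\omega)=\frac{n'W(x)}{D(0)^2\theta}\cdot\frac{\Delta(y;i\omega)}{i\omega-s_y}.$$
Since $\Delta(y;s_y)=0$, the last quotient is the transform of a bounded function on $[0,\tau]$. So $k$ has the required support and decay properties.

For $|\omega|<\eta$, expansion (10) gives
$$\Delta k=(n'\kappa+i\theta x)\,W(x)\,\bigl(1+O(\sqrt\kappa+|\omega|)\bigr).$$
By (15), the real part of the leading term is at least $c(n'\kappa+x^2)/(1+x^2)^2$ when $c_0$ is small.

For the remainder, use $|x|\sqrt\kappa\le\varepsilon n'\kappa+x^2/(\varepsilon n')$ and $|x\omega|=x^2/n'$. These bound it by
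$$\frac{C(\varepsilon+\eta)\,n'\kappa+C_\varepsilon x^2/n'}{1+x^2}.$$
Since $n'\kappa(1+x^2)\le n'\kappa+x^2$, the first part is absorbed by the leading term for small $\varepsilon$ and $\eta$. Also $x^2/(1+x^2)\le C\varpi$ by (11). Hence
$$\Re(\Delta k)\ge c\,\frac{n'\kappa+x^2}{(1+x^2)^2}-\frac{C\varpi}{n'}\qquad(|\omega|<\eta).$$

For $|\omega|\ge\eta$,
$$|\Delta k|\le\frac{C|\Delta|^2}{n'|\omega|^3}\le\frac{C\varpi}{n'(1+\omega^2)}.$$
Take $k_y=c^{-1}(n/n')^2k$, and use $1\le n/n'\le C(1+n\kappa)$. ∎

The factor $\varpi$ in the error term is essential. It makes each correction vanish to second order in $\Delta$ at the other visits to $\Sigma$.

### 5.2 Assembling the multiplier

**Proposition 5.3.** There are constants $C_0,n_0$ with the following property. Let $n\ge n_0$, and suppose that a smooth causal function $H$ satisfies

$$
\Re H\ge C_0n^{-2}u,\qquad\Re H\ge C_0\Lambda|H|,\qquad\Bigl|\int_{\mathbb T}H\Bigr|\le\tfrac14.\tag{16}
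$$

Then $L(\Delta)\le Cn$.

*Proof.* In this proof, $C$ does not depend on $C_0$. Put $\varepsilon=1/C_0+1/n$ and $G=MH$. The spectrum of $G$ lies in $[0,1]$.

*Step 1: estimates on $G$.* Let $H^\flat$ be the average of $H$ along the flow against a fixed smooth probability density on $[-1,1]$. The Fourier multiplier taking $H$ to $G-H^\flat$ vanishes at $0$. So (9) gives $|G-H^\flat|\le CM\Re H=C\Re G$. By (8) and (16), $\Lambda|H^\flat|\le C\Re G/C_0$. Together with (8), (14) and the first condition in (16), this yields

$$
\Lambda|G|\le C\varepsilon\Re G\ \text{ on }\mathbb T,\qquad\frac1{n^2\kappa}\le C\varepsilon\Re G\ \text{ on }\Sigma.\tag{17}
$$

*Step 2: the defect of $Q+Q^2G$.* Treating $\nu\le1$ and $\nu\ge1$ separately in Lemma 5.1 gives $|Q^2-\varpi|\le C\nu^2(1+\nu)^{-13}$. On $V$ we have $\nu\asymp n\kappa+n|\omega|$, so
$$|1-Q|\le\frac{C\,\Pi}{n\kappa(1+n\kappa)^7},\qquad|Q^2-\varpi|\le\frac{C\,\Pi}{(1+n\kappa)^7}.$$
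Off $V$, we have $|1-Q|\le Cn^{-2}$ and $|Q^2-\varpi|\le C\Lambda\varpi$. By (8) and (17),

$$
\Re(Q+Q^2G)\ge1-Cn^{-2}+(1-C\varepsilon)\,\varpi\Re G-\mathbf 1_V\,a(y)\Pi,\tag{18}
$$

where
$$a(y)=\frac C{(1+n\kappa)^7}\Bigl(\frac1{n\kappa}+\frac{\varepsilon\Re G(y)}{\Lambda(y)}\Bigr).$$

*Step 3: the corrections.* Sum over the visits of the orbit of $\zeta$ to $\Sigma$:
$$A_1(\zeta)=\sum_{(y,\omega)\in\Sigma\times\mathbb R:\ y+\omega\beta=\zeta}a(y)k_y(\omega).$$
The visits are separated, so $A_1$ is bounded. Unfolding the sum gives
$$\hat A_1(t)=\text{const}\cdot\int_\Sigma a(y)\,\overline{e_t(y)}\,\check k_y(t)\,dy.$$
Thus $A_1$ has mean zero and spectrum in $[0,n+\tau]$.

By (14) and (17), $n^{-1}(1+n\kappa)^3a(y)\le C\varepsilon\Re G(y)$. By separation and (8), the sum of $\Re G(y)/(1+\omega^2)$ over the visits is at most $CM\Re G(\zeta)\le C\Re G(\zeta)$. Lemma 5.2 therefore gives

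$$
\Re(\Delta A_1)\ge\mathbf 1_V\,a(y)\Pi-C\varepsilon\,\varpi\Re G.\tag{19}
$$

Let $A_*=A_0+A_0QG+A_1$. It has spectrum in $[0,Cn]$ and mean $1+\int H$. Adding (18) and (19) gives $\Re(\Delta A_*)\ge3/4$ once $C_0$ and $n_0$ are large.

*Step 4: a finite real sum.* Since $A_*$ is bounded and $\Delta$ is continuous, the difference between $\Delta$ times a Fejér mean of $A_*$ and the same Fejér mean of $\Delta A_*$ tends to zero uniformly. So some Fejér mean $A$ satisfies $\Re(\Delta A)\ge0.7$.

Averaging $A(\zeta)$ with $\overline{A(-\zeta)}$ makes its coefficients real and preserves this bound. Its constant term then lies in $[3/4,5/4]$. Dividing by that term gives $\Re(\Delta A)\ge0.56$, so the result is admissible. ∎

### 5.3 Choice of the function $H$

**Proposition 5.4.** We have $L(\Delta)\le C\sqrt E$ if $r\ne3$, or if $r=3$ and the transport times are Diophantine. For all transport times of rank three,
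$$L(\Delta)\le C\,\frac{\log(1/\gamma)}{\log\log(1/\gamma)}.$$

*Proof. Arbitrary transport times.* Let $p=1+C_1/n$, with $n$ large enough that $p\le6/5$. Let $Z$ be the smooth causal function with real mean and $\Re Z=u^p$. Its range lies in a closed disc inside the open right half-plane. Hence $Z^{1/p}$ is causal, with mean $\|u\|_p$. Concavity of $\log\cos$ and the bound $|\arg Z|<\pi/2$ give
$$\Re Z^{1/p}\ge u,\qquad\Re Z^{1/p}\ge(1-1/p)\,|Z^{1/p}|.$$
Fix $C_1$ large. Since $\Lambda\le C/n$, the function $H=C_0n^{-2}Z^{1/p}$ satisfies (16) as soon as

$$
4C_0\,\bigl\||\Delta|^{-2}\bigr\|_p\le n^2.\tag{20}
$$

For $r\ge4$, (11) gives
$$\int_{\mathbb T}|\Delta|^{-12/5}\le C\int_\Sigma|y|^{-14/5}dy<\infty,$$
so a fixed $n$ suffices.

For $r\le3$, the bound $|\Delta|\ge c\gamma$ shows that the norm in (20) is at most $C\gamma^{-2C_1/n}E$. If $r\le2$, a large multiple of $\sqrt E$ therefore works for $n$. If $r=3$, take $n=\lceil4C_1\log(1/\gamma)/\log\log(1/\gamma)\rceil$. The norm is then at most $C\log^{3/2}(1/\gamma)=o(n^2)$.

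*Diophantine transport times of rank three.* Take $n=\lceil C_2\sqrt{\log(1/\gamma)}\,\rceil$, with $C_2$ large. We now narrow the argument of $Z$ only by the amount needed at each point.

Let $Z$ be causal with $\Re Z=u$ and mean $E$. Put $f=C_0\Lambda\arg Z$. Let $\Psi$ be the smooth causal function with $\Im\Psi=f$ and $\int\Re\Psi=0$. Define
$$H=3C_0n^{-2}Ze^{-\Psi}.$$
Its argument is $(1-C_0\Lambda)\arg Z$, and $C_0\Lambda\le1$ for small $\gamma$. Consequently,
$$\Re H\ge C_0\Lambda|H|,\qquad\Re H\ge3C_0n^{-2}e^{-\Re\Psi}u,\qquad\Bigl|\int H\Bigr|=3C_0n^{-2}E.$$
For large $C_2$, (16) will follow once we prove $|\Re\Psi|\le1$.

Write $[f]=\sum_{t\ne0}|\hat f(t)|/|t|$. The Diophantine condition gives $[f]\le C\|f\|_{C^k}$ for a fixed $k$, and likewise for $\Lambda$. Recall that $|\Delta|\ge c\gamma$ and $|Z|\ge u\ge c$. The operator $M$ does not increase $C^k$ norms, and passing from $u$ to $Z$ loses a fixed number of derivatives. Hence, for some constant $C_3$,
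$$[\Lambda]\le n^{C_3},\qquad[f]\le\gamma^{-C_3}.$$
Set $R_1=n^{C_3+2}$ and $R=\gamma^{-C_3-1}$.

We have $\Re\Psi=i\sum\operatorname{sgn}(t)\hat f(t)e_t$, and
$$\Bigl|\operatorname{sgn}t-\frac2\pi\int_0^R\frac{\sin t\omega}\omega\,d\omega\Bigr|\le\frac C{R|t|}.$$
Therefore

$$
|\Re\Psi(\zeta)|\le\frac1\pi\int_0^R\frac{|f(\zeta+\omega\beta)-f(\zeta-\omega\beta)|}\omega\,d\omega+C\gamma.\tag{21}
$$

We split the integral into three ranges.

- **On $(0,1)$.** Apply (9) to $|\Delta|^{-2}$ with $\phi(t)=t(1-t)^2\mathbf 1_{[0,1]}$. This gives $|\partial Z|\le Cu\le C|Z|$. Thus $|\partial f|\le C\Lambda$, and this range contributes at most $C/n$.
- **On $(1,R_1)$.** We have $|f|\le C\Lambda\le C/n$, so this range contributes at most $C(\log n)/n$.
- **On $(R_1,R)$.** Write $\Lambda=\int\Lambda+\partial\psi$ with $\|\psi\|_\infty\le[\Lambda]$. Using $|f|\le C\Lambda$ and integrating by parts, the contribution is at most $C(\int\Lambda)\log R+Cn^{-2}$.

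Finally, because $\Sigma$ has dimension two,
$$\int_{\mathbb T}\Lambda\le Cn^{-2}+C\int_{\mathbb R^2}\int_{\mathbb R}\frac{d\omega\,dy}{(1+n|y|^2+n|\omega|)^4}\le Cn^{-2}.$$
So (21) gives
$$|\Re\Psi|\le C\Bigl(\frac{\log n}n+\frac{\log(1/\gamma)}{n^2}+\gamma\Bigr).$$
This is at most $1$ for $C_2$ large and $\gamma$ small. ∎

### 5.4 The optimal recovery time

**Theorem 5.5.** Suppose Assumptions 2.2, 2.3 and 3.1 hold. Let $q_{11}=(1-\gamma)/R_1(0)$, with the other boundary coefficients and the transport times fixed. For all sufficiently small $\gamma$, with constants independent of the in-domain couplings,

$$
T_{\rm rob}\asymp\begin{cases}\gamma^{-1/2}&\text{if }r=1,\\ \gamma^{-1/4}&\text{if }r=2,\\ \sqrt{\log(1/\gamma)}&\text{if }r=3\text{ and the transport times are Diophantine},\\ 1&\text{if }r\ge4.\end{cases}
$$

For arbitrary transport times of rank three,
$$c\sqrt{\log(1/\gamma)}\le T_{\rm rob}\le C\,\frac{\log(1/\gamma)}{\log\log(1/\gamma)}.$$

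If $N=3$ and $0<\psi(\gamma)=o\bigl(\log(1/\gamma)/\log\log(1/\gamma)\bigr)$, then
$$\limsup_{\gamma\to0}T_{\rm rob}/\psi(\gamma)=\infty$$
for a residual set of rationally independent triples $(\tau_1,\tau_2,\tau_3)$.

The upper bounds are achieved by laws of the form (7). For $\delta=0$, these laws extinguish arbitrary $L^2$ initial data within a time of the same order. They remain exponentially stabilizing for all sufficiently small input delays.

*Proof.* All statements except the one on residual sets follow from Propositions 3.3, 4.2 and 5.4, together with (12).

Fix an integer $k\ge1$. By Proposition 4.4, each positive rational triple has a neighborhood and a value $\gamma<1/k$ such that $L(\Delta)>k\psi(\gamma)$ for all independent triples in that neighborhood. The union of these neighborhoods is open and dense. Intersect these unions over $k$, and then with the residual set of independent triples. ∎

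## 6 Conclusion

For chains with positive boundary couplings, the exponential stabilization of [1] can be improved near the stability limit to delay-robust finite-time stabilization. Theorem 5.5 gives the limit of this improvement. Except for non-Diophantine transport times of rank three, the optimal time is comparable to the square root of the echo energy (12).

The robustness studied here concerns the input delay only. The controllers use the exact transport times, and we claim no delay margin that is uniform in $\gamma$. By Proposition 4.3, the benefit of incommensurability also requires a latency that tends to zero with $\gamma$. Boundary couplings of mixed signs and uncertain velocities remain to be treated.

## Appendix A. Kernels and Initial Data

**Fundamental matrices.** Multiply the fundamental matrix of subsystem $i$ by $e^{-sx/\mu_i}$. The result $\mathcal E$ solves
$$\mathcal E'=\begin{pmatrix}-\tau_is&\sigma_i^+/\lambda_i\\-\sigma_i^-/\mu_i&0\end{pmatrix}\mathcal E,\qquad\mathcal E(0)=I.$$
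Iterate Duhamel's formula around $\operatorname{diag}(e^{-\tau_isx},1)$. For $k\ge1$, each entry of the $k$-th term is an integral over $0<x_1<\dots<x_k<x$ of a product of couplings times $e^{-\tau_isl}$. Here $l\in[0,x]$ is the total length of every second subinterval.

Since $\partial l/\partial x_1=\pm1$, this term is the transform of a density on $[0,\tau_ix]$ bounded by $C^k/(k-1)!$. Hence $\mathcal E$ is $\operatorname{diag}(e^{-\tau_isx},1)$ plus the transform of a bounded density on $[0,\tau_ix]$. Exchanging $u$ with $v$ and $x$ with $1-x$ gives the analogous statement for propagation from $x=1$. Composing these matrices with the junction relations proves the claims of Section 3.1.

**Arbitrary initial data.** Write $X$ as the free response plus $\Phi F^{-1}w$. The loop (7) becomes a convolution equation for $U$ whose kernel has no atom at $0$. It therefore has a unique exponentially bounded solution for all $L^2$ data.

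The Laplace transform of $X$ equals $\psi+\alpha_L\varphi^L$ on subsystem 1 and $\psi+\alpha_R\varphi^R$ elsewhere. Here $\psi$ solves the equations with source $X(0)$, starting from zero data at the two ends of the chain. By Gronwall's lemma, $|\psi|\le Ce^{\tau|\Re s|}\|X(0)\|_{L^2}$. The conditions at the actuated junction read
$$F_0\alpha_R-q_{21}B\alpha_L=r_1,\qquad(\tilde B-\rho_{11}B)\alpha_L-\rho_{12}\tilde F_0\alpha_R=w+r_2,$$
where $r_1,r_2$ are combinations of traces of $\psi$.

Let $Y_0$ be the entry $u_N(1)$ of $\varphi^R$. Solving this system gives, on subsystem 1 and on the others respectively,
$$FX-\Phi w=F\psi+\begin{cases}(F_0r_2+\rho_{12}\tilde F_0r_1)\varphi^L,\\ (q_{21}Br_2+(\tilde B-\rho_{11}B)r_1)\varphi^R,\end{cases}$$
$$YX-\Phi\,u_N(\cdot,1)=Y\psi-\begin{cases}Y_0r_1\varphi^L,\\0.\end{cases}$$
By Lemma 3.2, $X-\Phi\xi$ is entire and $O(e^{3\tau|\Re s|})$, uniformly in $x$. By the Paley–Wiener–Schwartz theorem, (3) holds for $t>3\tau$.

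Then (7) gives $\xi=Ae$ for $t>\max(L,3\tau)$. If $\delta=0$, then $e=0$ for $t>0$. So $X$ vanishes after time $\tau+\max(L,3\tau)$.

If $\delta>0$ is small, then $\chi_\delta e$ vanishes after a fixed time. Since $1/\chi_\delta$ is bounded on $\Re s\ge-\alpha$, the $L^2$ norm of $\exp(\alpha t)\,e(t)$ is bounded by a multiple of the norm of the data. The atoms of $\Phi(\cdot,x)$ move with $x$ at nonzero speed, and its densities are bounded. Thus $\|X(t)\|_{L^2}\le C\|e\|_{L^2(t-L-\tau,t)}$ for large $t$. The state and the controller memory therefore decay exponentially.

## Appendix B. Estimates for $W$

Two integrations by parts give $|W(x)|\le C/(1+x^2)$. Together with $W(0)=1/12$, this gives the third inequality of (15). For the second, we compute
$$-x\,\Im W(x)=\int_0^1(1-4t+3t^2)\cos(xt)\,dt=\frac{2\bigl(x(2+\cos x)-3\sin x\bigr)}{x^3}.$$
This even function is positive for $x\ne0$, because $x-3\sin x/(2+\cos x)$ vanishes at $0$ and has derivative $(1-\cos x)^2/(2+\cos x)^2$. It is asymptotic to $x^2/30$ at $0$, and it is at least $x^{-2}$ for $|x|\ge6$. This proves (15).
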